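# A Short Proof of the Residual Approximation Theorem for Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ points in $\mathbb{R}^d$ and an integer $h\le n$, the least trimmed squares (LTS) estimator is a hyperplane for which the $h$ smallest squared residuals have minimum sum. Mount, Netanyahu, Piatko, Silverman, and Wu proved that, for fixed $d\ge2$, this minimum can be approximated within a factor of $1+\varepsilon$, with high probability, in time $O((n^d/h)\varepsilon^{-d}\log^{d+2}n)$. We give a short, self-contained proof of their theorem. It finds a nearly optimal set of inliers and fits that set by ordinary least squares, using only sorting, binary search, and linear systems of constant size. For every fixed $d\ge 2$, the proof also lowers the time on a real RAM to $O((n^d/h)\varepsilon^{-2}\log^3n)$ and the space to $O(n)$.

**Keywords** Robust estimation · Least trimmed squares estimator · Approximation algorithms · Randomized algorithms

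## 1 Introduction

In *linear regression* the data are $n$ points $(x_i,y_i)\in\mathbb{R}^{d-1}\times\mathbb{R}$, and a nonvertical hyperplane is described by its coefficient vector $\beta\in\mathbb{R}^d$. Writing $a_i=(x_i,1)$, the $i$th *residual* is
$$r_i(\beta)=y_i-a_i\cdot\beta .$$
A single outlier can ruin the least squares fit, and so Rousseeuw [8] proposed discarding the largest residuals. Given a *trimming parameter* $1\le h\le n$, let the *LTS cost* $\Delta(\beta)$ be the sum of the $h$ smallest values $r_i(\beta)^2$. The points supplying these values are the *inliers*. Let $\Delta^*$ be the minimum cost. An *$\varepsilon$-residual approximation* is a hyperplane of cost at most $(1+\varepsilon)\Delta^*$.

Hössjer [3] solved the planar problem exactly, and Rousseeuw and Van Driessen [9] designed the widely used Fast-LTS heuristic. Practical methods with guarantees appear in [7] and, for a penalized form of the problem, in [5]. The worst-case complexity in fixed dimension was studied by Mount et al. [6]. Their main approximation theorem [6, Theorem 3] states that an $\varepsilon$-residual approximation can be computed with high probability within the bounds in the first row of Table 1. That theorem is our subject. We do not revisit their exact algorithms, lower bounds, or hybrid approximation.

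**Table 1** Randomized residual approximation for fixed $d\ge2$. The first row assumes general position. The third assumes that the points do not all lie on a vertical hyperplane. Both assume $1/\varepsilon\le n^{O(1)}$.

| | Cost | Time | Space |
|---|---|---|---|
| [6, Theorem 3] | LTS | $O((n^d/h)\varepsilon^{-d}\log^{d+2}n)$ | $O((n/\varepsilon)^{d-1}\log^{d-1}n)$ |
| Theorem 1 | LTS | $O((n^d/h)\varepsilon^{-2}\log^{3}n)$ | $O(n)$ |
| Theorem 2 | trimmed $L_p$, fixed $p\ge1$ | $O((n^d/h)\varepsilon^{-d}\log^{d+2}n)$ | $O((n/\varepsilon)\log n)$ |

The only earlier proof we know of is the one in [6]. It estimates the cost by counting points in $O(\varepsilon^{-1}\log n)$ parallel slabs and represents these slab systems by a $d$-dimensional hyperplane arrangement. It then solves an approximate decision problem on slices of the arrangement, and optimizes by a randomized parametric search analyzed through $\varepsilon$-nets.

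In Sect. 2 we avoid this machinery by not estimating the cost at all. Let $\tau$ be the largest absolute residual of an optimal inlier. Exchanging an inlier for an outlier does little harm if both have absolute residual close to $\tau$. It is therefore enough to divide the points into three classes: well below $\tau$, close to $\tau$, and well above $\tau$. We take the first class, complete it arbitrarily from the second, and compute the least squares fit. A suitable division can be found by one-dimensional scans (see Theorem 1). Section 3, which is not needed for LTS, recovers the extension to other trimmed costs noted in [6].

Several ingredients come from earlier work. Anchoring the search at a random inlier follows Erickson, Har-Peled, and Mount [2] and Mount et al. [6]. The latter also shift the anchor along a vertical grid and, in their exact algorithms, update least squares sums during a sweep. Refitting a selected subset is the basic step of Fast-LTS [9]. Jubran, Cohn, and Feldman [4] move repeatedly to the nearest constraint in order to bound all residuals at once, as we do in Lemma 1(ii). Lemma 2 uses the classical method of finding a minimum in random order, whose value as a substitute for parametric search was shown by Chan [1]. In penalized LTS the threshold is part of the input, and it is known that enumerating the slabs of that one width suffices (see [5]). Our contribution is the three-class exchange argument, together with the short algorithm that it permits.

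Throughout, $d\ge2$ is a constant and $n\ge2$. We work on a real RAM that can draw random integers. "With high probability" means with probability at least $1-n^{-b}$, for any constant $b$ chosen in advance.

## 2 Residual Approximation

This section proves the following theorem. Since $d\ge2$, it implies both the time and the space bound of [6, Theorem 3].

**Theorem 1** *Let $d\ge2$ be fixed. Given any $n$ points in $\mathbb{R}^d$, an integer $1\le h\le n$, and $0<\varepsilon<1$, an $\varepsilon$-residual approximation to the LTS estimator can be computed, with high probability, in time $O((n^d/h)\varepsilon^{-2}\log^3n)$ and space $O(n)$.*

We may assume that the vectors $a_i$ span $\mathbb{R}^d$. Otherwise, delete redundant $x$-coordinates, which lowers $d$ without changing the attainable residuals. If no $x$-coordinate remains, the optimal inliers are $h$ consecutive $y$-values in sorted order, and prefix sums solve the problem exactly in $O(n\log n)$ time.

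Let $\mu(\beta)$ denote the $h$th smallest of the values $|r_i(\beta)|$, so that
$$\mu(\beta)^2\le\Delta(\beta)\le h\,\mu(\beta)^2. \tag{1}$$
For a set $H$ of $h$ indices, let $\mathrm{LS}(H)=\min_\beta\sum_{i\in H}r_i(\beta)^2$. The least squares fit to $H$ has LTS cost at most $\mathrm{LS}(H)$.

In Sect. 2.1 we reduce the search to one-parameter families of hyperplanes. In Sect. 2.2 we show how to search such a family, and in Sect. 2.3 we give the algorithm.

### 2.1 Pencils

Fix an index $q$, called the *anchor*, a real number $c$, and a finite set $\Lambda\subset\mathbb{R}$ of *levels*, with $0\in\Lambda$ and $\Lambda=-\Lambda$. A *$(q,c,\Lambda)$-pencil* is a line in coefficient space defined by $d-1$ equations
$$r_q(\beta)=c,\qquad r_{i_1}(\beta)=\lambda_1,\quad\dots,\quad r_{i_{d-2}}(\beta)=\lambda_{d-2},$$
where each $\lambda_j\in\Lambda$ and $a_q,a_{i_1},\dots,a_{i_{d-2}}$ are linearly independent. There are at most $(n|\Lambda|)^{d-2}$ such pencils. Along a pencil, every residual is an affine function of one parameter $t$. A *vertex* of the pencil is a point at which one of the nonconstant residuals takes a value in $\Lambda$.

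**Lemma 1** *For every $\beta$, $q$, and $\Lambda$, there is a vertex $\beta'$ of a $(q,r_q(\beta),\Lambda)$-pencil such that, for all $i$ and all $\lambda\in\Lambda$,*

(i) *$|r_i(\beta)|\le\lambda$ implies $|r_i(\beta')|\le\lambda$, and $|r_i(\beta)|\ge\lambda$ implies $|r_i(\beta')|\ge\lambda$;*

(ii) *$|r_i(\beta')|\le2^{d-1}|r_i(\beta)|$.*

*Proof* Start at $\beta$ with $S=\{q\}$, and make the following move $d-1$ times. Since $|S|<d$, there is a line through the current point along which the residuals indexed by $S$ are constant. Since the $a_i$ span $\mathbb{R}^d$, some residual is not constant along it. Go to the nearest point of this line (possibly the current one) at which a nonconstant residual $r_j$ takes a value in $\Lambda$, and add $j$ to $S$.

The direction of the line is orthogonal to the earlier vectors $a_i$, $i\in S$, but not to $a_j$. Hence the vectors indexed by $S$ remain independent. The last line used is thus a pencil, and we end at one of its vertices.

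Because we go to the nearest point, a move changes each $r_i$ by at most its current distance from $\Lambda$. By the symmetry of $\Lambda$, it changes $|r_i|$ by at most $\bigl||r_i|-\lambda\bigr|$ for every $\lambda\in\Lambda$. This proves (i). Taking $\lambda=0$ shows that a move at most doubles $|r_i|$, which proves (ii). □

### 2.2 Searching a Pencil

Our first search supplies a rough scale for the residuals.

**Lemma 2** *Given $q$, in $O(n^{d-1}\log^2n)$ expected time and $O(n)$ space we can find a hyperplane $\gamma$ such that $\mu(\gamma)\le2^d\mu(\beta)$ for every $\beta$ with $|r_q(\beta)|\le\mu(\beta)$.*

*Proof* Let $\gamma$ minimize $\mu$ over the vertices of all $(q,0,\{0\})$-pencils. Translating $\beta$ vertically so that $r_q=0$ at most doubles $\mu(\beta)$, and Lemma 1(ii) then gives the stated bound.

There are at most $n^{d-2}$ pencils, each with at most $n$ vertices. Visit the vertices of a pencil in random order, keeping the least value $s$ of $\mu$ seen on it so far. A vertex improves on $s$ exactly when it lies in at least $h$ of the open intervals $\{t:|r_i|<s\}$. Keep the left endpoints and the right endpoints of the nonempty intervals in two sorted lists, allowing $\pm\infty$. Two binary searches then test a vertex.

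At the first vertex and after each improvement, recompute $s$ and the lists in $O(n\log n)$ time. The $j$th vertex beats all its predecessors with probability at most $1/j$, so the expected number of recomputations is $O(\log n)$. □

Our second search produces sets of inliers. Given thresholds $0<u<v$, call point $i$ *near*, *borderline*, or *far* for $\beta$ according as
$$|r_i(\beta)|<u,\qquad u\le|r_i(\beta)|\le v,\qquad\text{or}\qquad|r_i(\beta)|>v .$$
A *selection* for $\beta$ consists of the first $h$ indices in any ordering that lists the near points, then the borderline points, then the far points.

**Lemma 3** *Given a pencil and $0<u<v$, in $O(n\log n)$ time and $O(n)$ space we can find a hyperplane $\gamma$ such that every $\beta$ on the pencil has a selection $H$ with $\Delta(\gamma)\le\mathrm{LS}(H)$.*

*Proof* A point with constant residual never changes class. Every other point is borderline on two disjoint closed intervals of $t$, near between them, and far elsewhere. Process the at most $4n$ endpoints in increasing order, taking left endpoints first in case of ties. The classification at every value of $t$ then occurs at some stage.

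Keep the indices in an array with three consecutive blocks, one for each class, and record the position of each index. The first $h$ entries form the current set $H$. An endpoint sends one index to an adjacent block, which takes one swap and a shift of the block boundary. Thus $H$ changes by at most one exchange, and in $O(1)$ time we can update
$$M=\sum_{i\in H}a_ia_i^{\mathsf T},\qquad z=\sum_{i\in H}y_ia_i,\qquad Y=\sum_{i\in H}y_i^2 .$$
The normal equations $M\gamma=z$ are always solvable. Any solution is a least squares fit to $H$, and $\mathrm{LS}(H)=Y-z\cdot\gamma$. Solve them at every stage, and return the fit for which $\mathrm{LS}(H)$ is smallest. □

### 2.3 The Approximation Algorithm

Let $k=\lceil21/\varepsilon\rceil$. One *trial* consists of the following steps.

1. Choose the anchor $q$ uniformly at random. Compute $\gamma$ by Lemma 2, and let $s=\mu(\gamma)$. If $s=0$, return $\gamma$, which has cost zero.
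2. Consider every *unit* $w$ of the form
$$w=\frac{s}{2^d(k+3)}\left(\frac{k+4}{k+3}\right)^{j},\quad j=0,1,\dots,\qquad\text{with }(k+3)w\le hs,$$
and every integer $m$ with $|m|\le k+4$. Apply Lemma 3 to each $(q,mw,\Lambda)$-pencil, where
$$\Lambda=\{0,\pm(k+1)w,\pm(k+2)w,\dots,\pm(k+6)w\},\qquad u=(k+2)w,\qquad v=(k+5)w .$$
3. Among the hyperplanes obtained, return one of least LTS cost.

*Proof of Theorem 1* Let $\beta^*$ be an optimal hyperplane and $H^*$ a set of $h$ inliers for it. Put $\rho_i=|r_i(\beta^*)|$ and $\tau=\mu(\beta^*)$. We claim that a trial with $q\in H^*$ returns an $\varepsilon$-residual approximation. We may assume that $s>0$.

Lemma 2 gives $s\le2^d\tau$, and Eq. (1) gives $\tau^2\le\Delta^*\le\Delta(\gamma)\le hs^2$. Hence $2^{-d}s\le\tau\le hs$, and one of the units satisfies $(k+3)w\le\tau\le(k+4)w$. Rescale the $y$-axis so that this unit is $w=1$.

Translate $\beta^*$ vertically by less than $1$ so that $r_q$ becomes an integer $m$ with $|m|\le k+4$, and then apply Lemma 1. The resulting hyperplane $\beta'$ lies on one of the pencils searched. Put $\rho_i'=|r_i(\beta')|$. By Lemma 1(i), for $\lambda=k+1,\dots,k+6$,
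$$\rho_i\le\lambda-1\ \Rightarrow\ \rho_i'\le\lambda,\qquad\qquad\rho_i\ge\lambda+1\ \Rightarrow\ \rho_i'\ge\lambda. \tag{2}$$

Classify the points with respect to $\beta'$. If $i\in H^*$, then $\rho_i\le k+4$, so $\rho_i'\le k+5$ and $i$ is not far. If $i\notin H^*$, then $\rho_i\ge k+3$, so $\rho_i'\ge k+2$ and $i$ is not near. Thus $H^*$ contains all near points and no far points. Since $|H^*|=h$, the same holds for every selection $H$ for $\beta'$. Therefore $H$ arises from $H^*$ by exchanging borderline points.

By Eq. (2) with $\lambda=k+1$ and $\lambda=k+6$, every borderline point has $k<\rho_i<k+7$. Consequently
$$\mathrm{LS}(H)\le\sum_{i\in H}\rho_i^2\le\left(\frac{k+7}{k}\right)^2\sum_{i\in H^*}\rho_i^2\le\left(1+\frac{\varepsilon}{3}\right)^2\Delta^*\le(1+\varepsilon)\Delta^*,$$
and the claim follows from Lemma 3.

A trial considers $O(k\log n)$ units and $O(k)$ integers $m$. Since $|\Lambda|=13$, each pair gives $O(n^{d-2})$ pencils. Searching a pencil and evaluating the result takes $O(n\log n)$ time. So, for every anchor, the expected time of a trial, including Step 1, is at most some $T=O(n^{d-1}\varepsilon^{-2}\log^2n)$.

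Abandon any trial that exceeds time $2T$. By Markov's inequality, a trial chooses $q\in H^*$ and finishes with probability at least $h/(2n)$. The best result of $\lceil2b(n/h)\ln n\rceil$ independent trials is therefore an $\varepsilon$-residual approximation with probability at least $1-n^{-b}$. The total time is $O((n^d/h)\varepsilon^{-2}\log^3n)$. Pencils are handled one at a time and only the best hyperplane is kept, so the space is $O(n)$. □

## 3 Other Trimmed Costs

Mount et al. remark that their bounds extend to the *trimmed $L_p$ cost*, the sum of the $h$ smallest values $|r_i|^p$. The case $p=1$ is the least trimmed absolute residuals (LTA) estimator. Our constant-time refitting is special to $p=2$. The extension nevertheless follows from Lemmas 1 and 2 if we round the residuals geometrically, as is done in [6]. We count taking a $p$th power as one operation.

**Theorem 2** *Fix $d\ge2$ and $p\ge1$. Suppose that the $n$ points do not all lie on a vertical hyperplane, that $1\le h\le n$, and that $0<\varepsilon<1$ with $1/\varepsilon\le n^{O(1)}$. A hyperplane whose trimmed $L_p$ cost is within a factor of $1+\varepsilon$ of the minimum can be computed, with high probability, in time $O((n^d/h)\varepsilon^{-d}\log^{d+2}n)$ and space $O((n/\varepsilon)\log n)$.*

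*Proof* The hypothesis on the points says that the $a_i$ span $\mathbb{R}^d$. Let $C(\beta)$ be the $p$th root of the cost, and let $\beta^*$ attain its minimum $C^*$. By Markov's inequality, at least $h/2$ of the inliers $q$ of $\beta^*$ satisfy $h^{1/p}|r_q(\beta^*)|\le2C^*$. Perform Step 1, and suppose that the anchor is one of these and that $s>0$. Since $\mu\le C\le h\mu$, we have $2^{-d}s\le C^*\le hs$.

Let $\delta=\varepsilon/(12p)$ and $\lambda_j=(1+\delta)^j\delta s/(2^dh)$, so that $h\lambda_0\le\delta C^*$. Let $\Lambda=\{0,\pm\lambda_0,\dots,\pm\lambda_L\}$, where $L=O(\varepsilon^{-1}\log n)$ is the least index with $\lambda_L\ge2hs$. Define $R(\beta)$ like $C(\beta)$, but first round each $|r_i|$ up to the nearest $\lambda_j$, or to $\infty$ if it exceeds $\lambda_L$. Then $C\le R$, and rounding increases any value $x\le\lambda_L$ by at most $\delta x+\lambda_0$.

Translate $\beta^*$ vertically so that $|r_q|$ is rounded in this way, and call the result $\beta^\circ$. Two applications of the triangle inequality give
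$$C(\beta^\circ)\le C^*+h^{1/p}\bigl(\delta|r_q(\beta^*)|+\lambda_0\bigr)\le(1+3\delta)C^*\le\lambda_L,$$
$$R(\beta^\circ)\le(1+\delta)C(\beta^\circ)+h^{1/p}\lambda_0\le(1+6\delta)C^*.$$
By Lemma 1(i), some $(q,c,\Lambda)$-pencil with $c\in\Lambda$ contains a point $\beta'$ with $R(\beta')\le R(\beta^\circ)$. Since $(1+6\delta)^p\le e^{\varepsilon/2}\le1+\varepsilon$, it suffices to minimize $R$ over these $O(L^{d-1}n^{d-2})$ pencils.

On each pencil, use the array of Lemma 3 with one block for each rounded value. The events are the endpoints of the closed intervals $\{t:|r_i|\le\lambda_j\}$, again with left endpoints first in case of ties. For the first $h$ entries, maintain the number of infinite values and the sum of the $p$th powers of the finite ones. This gives $R^p$ at and between all events in $O(nL\log n)$ time and $O(nL)$ space.

A trial thus takes $O(n^{d-1}L^d\log n)$ expected time, and its anchor is suitable with probability at least $h/(2n)$. We cut off long trials as before and run $O((n/h)\log n)$ of them. □

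## 4 Conclusions

To approximate the LTS estimator it is enough to locate the boundary between inliers and outliers approximately, because least squares then accounts for the individual residuals exactly. This gives a short proof of the residual approximation theorem of [6]. For fixed $d$ it also gives linear space, and exponents of $1/\varepsilon$ and $\log n$ that do not depend on the dimension.

The two factors of $1/\varepsilon$ in Theorem 1 come from guessing the threshold $\tau$ and guessing the residual of the anchor. We leave open whether either can be removed.
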